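\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\providecommand{\keywords}[1]{{\small\bf Keywords: }{\small #1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EPL}{\mathrm{EPL}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\title{A Sharp Threshold for Sparsifying Generic Phylogenetic\\ Covariance Matrices of Random Trees in a Sparse Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C$ be the phylogenetic covariance matrix of a rooted tree with $n$ leaves. Svihla and Lladser showed that the Haar-like wavelets of a uniformly random $k$-regular tree reduce $C$ to $O(n^{3/2})$ non-zero entries on average. We determine how much further an orthonormal basis $\Phi$ can go when it may depend on the edge lengths, but its own non-zero entries are counted too. For fixed $k$ and algebraically independent edge lengths, there is a sharp threshold at three entries per row. With high probability, every $\Phi$ that leaves at most $(3-\varepsilon)n$ non-zero entries in $\Phi'C\Phi$ has $\Omega(n^2)$ non-zero entries. In contrast, for $(3+\varepsilon)n\le s\le n^2$, the sparsest $\Phi$ that leaves at most $s$ has $\frac n2\log_2(n^2/s)+o(n\log n)$. Under a molecular clock with algebraically independent node ages, the threshold moves from $3$ to $1+2(1-k^{-k})/(k-1)$. For every tree and all edge lengths, we construct a basis with $O(n\log n)$ non-zero entries that leaves at most $(5+o(1))n$, even if $C$ is rescaled by masses on the leaves. When such masses are allowed, bases with $o(n^2)$ non-zero entries cannot lower the worst-case constant $5$.
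\end{abstract}

\keywords{Haar-like wavelets, Krylov subspaces, molecular clock, phylogenetic covariance matrix, random trees, sparse orthogonal matrices, sparsification, ultrametric matrix}

\section{Introduction}
\label{sec:introduction}

When a trait evolves as a Brownian motion along a phylogeny, the covariance between two species is the length of the history they share. If the phylogeny has root $\circ$, leaf set $L$ and edge lengths $\ell$, the resulting \textit{phylogenetic covariance matrix} has entries
\begin{equation}\label{eq:cov}
C(i,j)=\ell(i\wedge j,\circ),\qquad i,j\in L,
\end{equation}
the distance from the root to the least common ancestor of $i$ and $j$. Typically none of these $n^2$ entries vanishes, where $n=|L|$. One would therefore like an orthogonal matrix $\Phi$ for which $\Phi'C\Phi$, which has the same spectrum, is sparse.

Gorman and Lladser~\cite{GL} found that the Haar-like wavelets of~\cite{GNC} serve this purpose on most binary trees. Svihla and Lladser~\cite{SL} extended this to $k$-regular trees. They bound the number of surviving entries by a multiple of the internal path length, whose order is $n^{3/2}$ for a random tree and $n^2$ for a caterpillar. They point out that their bound is conservative, leave open the case of random $k$-ary trees, and warn that the worst trees may sparsify poorly. The wavelets have since been extended to arbitrary branching and leaf masses, as eigenvectors of an ultrametric Laplacian~\cite{Mor}. For hierarchical matrices in general, Sushnikova and Oseledets~\cite{SO} construct orthogonal changes of basis from the matrix itself. Their bound on the surviving entries carries a factor proportional to the number of levels, which gives order $n\log n$ for a balanced hierarchy of bounded rank.

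To ask how far these results can be improved, one has to charge for the basis. An eigenbasis leaves $n$ entries, and tridiagonalization leaves at most $3n-2$, but either basis may be as expensive to store as $C$. Writing $\nnz$ for the number of non-zero entries, we therefore study
\begin{equation}\label{eq:beta}
\beta_C(s):=\min\big\{\nnz(\Phi)\;:\;\Phi\text{ is orthogonal and }\nnz(\Phi'C\Phi)\le s\big\},\qquad n\le s\le n^2.
\end{equation}
Nothing restricts how $\Phi$ depends on $C$.

Our main result, Theorem~\ref{thm:main}, describes this function for the random $k$-regular trees of~\cite{SL}. If $k$ and $\varepsilon>0$ are fixed and the edge lengths are algebraically independent, then with high probability
\[
\beta_C(s)=\begin{cases}
\Theta(n^2), & n\le s\le(3-\varepsilon)n;\\[2pt]
\frac n2\log_2(n^2/s)+o(n\log n), & (3+\varepsilon)n\le s\le n^2.
\end{cases}
\]
Thus a basis with about $\frac12n\log_2n$ entries makes $C$ nearly as sparse as a tridiagonal matrix, and saving a further constant fraction forces a dense basis. If instead the leaves are equidistant from the root and the node ages are algebraically independent, the same holds with $1+2(1-k^{-k})/(k-1)$ in place of $3$. The theorem also covers random $k$-ary trees without nodes having a single child.

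For arbitrary trees and lengths, Corollary~\ref{cor:all} reaches $(5+o(1))n$ entries with $O(n\log n)$ exact arithmetic operations, so imbalance is no obstacle to linear size. The corollary also applies to $WCW$, for any positive diagonal matrix $W$. Matrices of this form arise, for instance, in Ornstein--Uhlenbeck models of trait evolution~\cite{HA}. Theorem~\ref{thm:five} shows that, for this larger class, $5$ is the best constant attainable by bases with $o(n^2)$ entries.

The construction combines known tools: tree decompositions of the kind used in top trees~\cite{AHLT}, nested bases with vanishing moments~\cite{ABCR}, and the band Lanczos process~\cite{Ruhe}. Krylov spaces of diagonal blocks are also used in~\cite{CKR}, to approximate functions of hierarchical matrices. Here, one Krylov step beyond the off-diagonal ranges used in~\cite{SO} decouples the fine wavelets from the coarse ones, and this removes the logarithm. One of our lower bounds extends, in its leading term, the theorem of Cheon and Shader~\cite{CS} that an orthogonal matrix with a column free of zeros has at least about $n\log_2n$ non-zero entries.

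\subsection{Notation and Terminology}

We mostly follow~\cite{SL}. The root $\circ$ of a tree $T$ has one child, joined to it by the \textit{root edge}. Every other interior node has at least two children, and $T$ is \textit{$k$-regular} if each has exactly $k$ (\textit{binary} if $k=2$). Edge lengths are non-negative, and $\ell(u,v)$ is the length of the path between $u$ and $v$. For $v\ne\circ$, the subtree rooted at $v$ is $T(v)$, and its leaf set $L(v)$ is called a \textit{clade}. If $e$ is the edge above $v$, then $L(e):=L(v)$. Two clades are either nested or disjoint. The external path length of $T$ is $\EPL(T):=\sum_e|L(e)|$.

For $A\subset L$, we let $\RR^A$ be the space of vectors in $\RR^L$ that vanish outside $A$, and $x|_A$ the orthogonal projection of $x$ onto it. The orthogonal complement of $Y$ in $X$ is $X\ominus Y$. A prime denotes transposition, $\one$ is a vector of ones, and logarithms have base $2$.

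Given \textit{masses} $w:L\to(0,\infty)$, we set $\delta_A:=w|_A$ and
\begin{equation}\label{eq:covw}
C:=\sum_e\ell(e)\,\delta_{L(e)}\,\delta_{L(e)}',\quad\text{that is,}\quad C(i,j)=w_i\,w_j\,\ell(i\wedge j,\circ).
\end{equation}
Unit masses give (\ref{eq:cov}).

The lengths are \textit{generic} if they are algebraically independent over $\QQ$. They follow a \textit{generic clock} if $\ell(u,v)=\tau_u-\tau_v$ whenever $u$ is the parent of $v$, where the leaves have age $\tau=0$ and the ages of the interior nodes, including $\circ$, are algebraically independent over $\QQ$. These conditions hold almost surely when the lengths, respectively the interior ages, have a joint density given the tree.

\section{Length-Adapted Wavelets on Trees}
\label{sec:wavelets}

In this section, we construct the bases behind our upper bounds. Lengths and masses are arbitrary, and $n\ge4$. Resolving a node with edges of length zero does not change $C$, so we assume that $T$ is binary.

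For non-empty $A\subset L$, define $C_Ax:=(Cx)|_A$ for $x\in\RR^A$, and
\[
K_1(A):=\spn\big(\{\delta_A\}\cup\{C(\cdot,j)|_A:j\notin A\}\big),\qquad K_2(A):=K_1(A)+C_AK_1(A).
\]

\begin{lemma}\label{lem:moments}
Let $\emptyset\ne B\subset A\subset L$ and $x\in\RR^A$.
\begin{enumerate}
\item[(a)] If $x\perp K_1(A)$, then $Cx\in\RR^A$. If $x\perp K_2(A)$, then also $Cx\perp\delta_A$.
\item[(b)] If $x\in K_2(A)$, then $x|_B\in K_2(B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\notin A$ we have $(Cx)(j)=\langle C(\cdot,j)|_A,x\rangle$. Also, $\langle Cx,\delta_A\rangle=\langle x,C_A\delta_A\rangle$. This shows (a). For (b), let $y\in K_1(A)$. Then $y|_B\in K_1(B)$ by definition, and
\[
(C_Ay)|_B=C_B(y|_B)+\big(C(y|_{A\setminus B})\big)\big|_B\in C_BK_1(B)+K_1(B).\qedhere
\]
\end{proof}

A \textit{cell} is a set $A=L(u)\setminus H$, given together with its \textit{hole} $H$, which is either empty or the clade $L(v)$ of a proper descendant $v$ of $u$. If $j\notin L(u)$, then $C(\cdot,j)|_A$ is a multiple of $\delta_A$. If $j\in H$, it is a multiple of $\big(w_i\,\ell(i\wedge v,\circ)\big)_{i\in A}$. Hence $\dim K_1(A)\le2$ and $\dim K_2(A)\le4$ for every cell, and $\dim K_1(A)=1$ for every clade.

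The next lemma is a form of the usual centroid decomposition.

\begin{lemma}\label{lem:split}
A cell $A$ with $|A|\ge2$ can be partitioned into at most five cells of size at most $|A|/2$. The hole of each part is a union of other parts and, possibly, the hole of $A$.
\end{lemma}

\begin{proof}
We discard empty parts throughout. If $A=L(u)$ has an empty hole, let $y$ be the lowest node of $T(u)$ with $|L(y)|>|A|/2$. It has two children $y_1,y_2$, and we take the parts $L(y_1)$, $L(y_2)$ and $L(u)\setminus L(y)$.

If $A=L(u)\setminus L(v)$, let $y$ be the lowest node on the path from $u$ to $v$ with $|L(u)\setminus L(y)|\le|A|/2$. Then $y\ne v$. Let $y_1$ be its child on that path, and $y_2$ its other child. The cells $L(u)\setminus L(y)$ and $L(y_1)\setminus L(v)$ have size at most $|A|/2$. The rest of $A$ is $L(y_2)$, which we split as in the first case if it is too large.
\end{proof}

Set $q:=\lceil\log^3n\rceil$, and fix integers
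\[
a\ge1,\qquad 1\le b\le q,\qquad 0\le d\le2\log n.
\]
The maximal clades with at most $a$ leaves are called \textit{atoms}. Contracting each atom to a leaf gives a binary tree with
\[
N:=1+\big|\{v\ne\circ:|L(v)|>a\}\big|
\]
leaves. Starting from $L$, apply Lemma~\ref{lem:split} in this contracted tree repeatedly, splitting every part that has more than $b$ atoms. Let $\HH$ be the family of all cells of $T$ so obtained, including $L$. We call its minimal members \textit{blocks}, and its maximal members with at most $q$ atoms \textit{regions}. The blocks partition $L$, and so do the regions. By Lemma~\ref{lem:split} and induction on the splits, the hole of a region is a union of regions.

For $x\ge1$ and $j\ge0$, the members of $\HH$ whose number of atoms lies in $(2^jx,2^{j+1}x]$ are pairwise disjoint. So at most $2N/x$ members have more than $x$ atoms, and consequently
\begin{equation}\label{eq:counts}
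|\HH|\le1+10N/b,\qquad |\{\text{regions}\}|\le1+10N/q.
\end{equation}

In each block $B$ we run the band Lanczos process. Let $r=r(B):=\dim K_1(B)$, and start a list with an orthonormal basis $x_1,\dots,x_r$ of $K_1(B)$. For $p=1,2,\dots$, as long as $x_p$ exists, append the normalized component of $C_Bx_p$ orthogonal to the current list, unless that component is zero. The final list $x_1,\dots,x_{\kappa(B)}$ spans the smallest $C_B$-invariant subspace that contains $K_1(B)$. After step $r$, the list spans $K_2(B)$. After step $p$, it has at most $p+r$ members and its span contains $C_Bx_p$. Therefore, by symmetry,
\begin{equation}\label{eq:band}
\langle x_p,Cx_m\rangle=0,\text{ whenever }|p-m|>r.
\end{equation}

\begin{definition}[Length-adapted wavelets]\label{def:basis}
The matrix $\Phi_{a,b,d}$ has the following columns.
\begin{enumerate}
\item[(I)] For each block $B$: the vectors $x_p$ with $p>\dim K_2(B)$, and an orthonormal eigenbasis of $C_B$ on $\RR^B\ominus\spn\{x_1,\dots,x_{\kappa(B)}\}$.
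\item[(II)] For each $A\in\HH$ that is contained in a region and was split into parts $A_1,\dots,A_m$: an orthonormal basis of $\big(\bigoplus_iK_2(A_i)\big)\ominus K_2(A)$.
\item[(III)] For each region $S$: an orthonormal basis of $K_2(S)\ominus\spn\{\delta_S\}$.
\item[(IV)] Order the regions by their leftmost leaves in a planar drawing of $T$, and cut this sequence into runs of $2^d$ regions, the last possibly shorter. A run with union $U$ contributes the \textit{scaling vector} $\delta_U/\|\delta_U\|$. Bisect each run recursively, down to single regions, in at most $d$ levels. Each bisection $U=U_1\cup U_2$ contributes a unit vector in $\spn\{\delta_{U_1},\delta_{U_2}\}\ominus\spn\{\delta_U\}$.
\end{enumerate}
\end{definition}

The spaces in (II) are well defined by Lemma~\ref{lem:moments}(b). The columns of type I span the orthogonal complement of $\bigoplus_BK_2(B)$. By telescoping, those of type II span $\bigoplus_BK_2(B)\ominus\bigoplus_SK_2(S)$. Those of types III and IV span $\bigoplus_SK_2(S)$. Hence $\Phi_{a,b,d}$ is an orthogonal matrix.

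\section{Sparsification of Covariance Matrices in Sparse Bases}
\label{sec:sparsification}

We begin by counting the non-zero entries in the basis just constructed, and in the matrix it produces.

\begin{theorem}\label{thm:count}
For every binary tree with $n\ge4$ leaves, and all lengths and masses, $\Phi=\Phi_{a,b,d}$ satisfies
\begin{align*}
\nnz(\Phi)&\le n\big(d+ab+O(\log\log n)\big),\\
\nnz(\Phi'C\Phi)&\le n+2\sum_{\text{blocks }B}r(B)\,\kappa(B)+O\left(\frac{N\log\log n}{b}+\frac n{\log n}+\frac{n^2}{4^d}+\frac{\EPL(T)\log n}{2^d}\right).
\end{align*}
The implied constants are absolute.
\end{theorem}

\begin{proof}
A chain of members of $\HH$ inside a region has length at most $1+\log q$. So a leaf lies in the support of at most $ab$, $20(1+\log q)$, $3$ and $d+1$ columns of types I, II, III and IV, respectively. This proves the first inequality.

For the second, the diagonal contributes at most $n$ entries. We count the pairs of distinct columns $x,y$ with $x'Cy\ne0$ in three steps.

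\medskip\noindent
(a) \textit{Pairs of type I.} If $x$ has type I and comes from the block $B$, then $Cx=C_Bx$ by Lemma~\ref{lem:moments}(a). By (\ref{eq:band}), pairs of type I columns contribute at most $2\sum_Br(B)\kappa(B)$ entries. Call $x_p$ \textit{exposed} if $\dim K_2(B)<p\le\dim K_2(B)+r(B)$. If $x$ is not exposed, then $Cx\in\RR^B\ominus K_2(B)$, so $x$ is involved in no further entries. Each block has at most two exposed columns.

\medskip\noindent
(b) \textit{Remaining pairs in which one column, say $x$, is exposed or of type II.} Let $A\in\HH$ be the cell that $x$ comes from. Then $x\in\RR^A\ominus K_2(A)$, so $Cx\in\RR^A$ and $Cx\perp\delta_A$. The restriction to $A$ of a type IV column is a multiple of $\delta_A$, so $y$ does not have type IV. Hence $y$ comes from a member of $\HH$ that meets $A$, and the two cells are nested inside one region. Each cell supplies $O(1)$ columns that are exposed or of type II or III. Charging each pair to the smaller cell, we find $O(|\HH|\log q)$ entries. By (\ref{eq:counts}), this is $O\big((1+N/b)\log\log n\big)$.

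\medskip\noindent
(c) \textit{Pairs in which both columns have type III or IV.} Only such columns are considered in this step. By (\ref{eq:covw}), there is an edge $e$ such that neither $x$ nor $y$ is orthogonal to $\delta_{L(e)}$.

Call a clade $J$ \textit{aligned} if it is a union of regions, and let $\Gamma(J)$ be the set of columns not orthogonal to $\delta_J$. Set $\Gamma(\emptyset):=\emptyset$. The regions in $J$ are consecutive, because $J$ is an interval of leaves in the drawing. So $\Gamma(J)$ contains no column of type III, at most two columns from each level of bisection, and at most $2^{-d}|J|+2$ scaling vectors.

If $L(e)$ is not aligned, it contains some but not all of a region $S=L(u)\setminus H$. Since clades are nested or disjoint, $L(e)\subset L(u)$, and $L(e)$ either contains $H$ or misses it. Thus
\begin{equation}\label{eq:unaligned}
\delta_{L(e)}\in\RR^S+\spn\{\delta_H\},
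\end{equation}
where $H$ is empty or aligned. Let $\Gamma^+(S)$ consist of $\Gamma(H)$ and the at most $d+4$ columns whose support meets $S$.

We have shown that $x$ and $y$ lie together in one of the sets $\Gamma(J)$ or $\Gamma^+(S)$. The aligned clades form a laminar family of sets of regions, so by (\ref{eq:counts}) there are $O(n/\log^3n)$ such sets. Each contains $O(\log n)$ columns other than scaling vectors. Distinct regions cannot have the same non-empty hole $L(v)$, since both would contain the clade of the sibling of $v$. Moreover, $\sum_J|J|\le\EPL(T)$. Hence the pairs in which at least one column is not a scaling vector number
\[
O\left(\frac n{\log n}+\frac{\EPL(T)\log n}{2^d}\right).
\]
Finally, there are at most $(2^{-d}n+1)^2$ pairs of scaling vectors.
\end{proof}

\begin{corollary}\label{cor:all}
For every tree with $n\ge4$ leaves, and all lengths and masses, there is an orthogonal matrix $\Phi$ with
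\[
\nnz(\Phi'C\Phi)\le5n+O\Big(\frac n{\log\log n}\Big),\qquad \nnz(\Phi)\le n\log n+O\big(n(\log\log n)^2\big).
\]
Both matrices can be computed from the tree with $O(n\log n)$ exact arithmetic operations, comparisons and square roots.
\end{corollary}

\begin{proof}
Resolve $T$ into a binary tree, and take $a=1$, $b=\lceil(\log\log n)^2\rceil$ and $d=\lceil\log(n\log^2n)\rceil$. We may assume that $n$ is large. The inequalities follow from Theorem~\ref{thm:count}, because $r(B)\le2$, $\kappa(B)\le|B|$ and $\EPL(T)\le n^2$.

For the computation, replace the eigenbasis in (I) by a basis in which the same operator is tridiagonal. Step (a) still gives at most $4|B|$ entries per block, so the inequalities persist. Tabulate clade sizes and distances to the root. Splitting a cell $A$ then takes $O(|A|)$ operations, and building $\HH$ takes $O(n\log n)$. For a cell $A$, the operator $C_A$ has the form (\ref{eq:covw}) for a tree with $|A|$ leaves, so two traversals apply it to a vector in $O(|A|)$ operations. The columns of types I--III, and the entries in steps (a) and (b), therefore cost $O(|B|^3)$ per block plus $O(|A|\log q)$ per cell inside a region. The total is $O(n(\log\log n)^4)$. Writing out the type IV columns costs $O(n\log n)$.

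There is only one run, so each set in step (c) has $O(\log n)$ members. With prefix sums of the squared masses of the regions, an aligned clade contributes its term of (\ref{eq:covw}) in $O(\log^2n)$ operations. There are $O(|S|)$ edges whose clades contain some but not all of a given region $S$. By (\ref{eq:unaligned}), they enter step (c) only through the projections of the vectors $\delta_{L(e)}$ onto $K_2(S)\oplus\spn\{\delta_H\}$, a space of dimension at most five. We sum their terms there with one traversal, and then expand the sum, in $O(|S|+\log^2n)$ operations. So step (c) costs $O(n)$.
\end{proof}

\begin{example}[Haar-like wavelets]
Let $T$ be $k$-regular, with unit masses and generic lengths. Each interior node $v$ has a Haar-like wavelet $\psi_v$ whose entries are algebraic and whose support is the set of leaves below $v$~\cite{SL}. If $u$ is an ancestor of $v$, then $\psi_u'C\psi_v$ is a linear form in the lengths with algebraic coefficients. The edge above a leaf $i$ below $v$ has coefficient $\psi_u(i)\psi_v(i)\ne0$, so the entry does not vanish. The number of surviving entries is thus at least the internal path length. In particular, the Haar-like basis leaves order $n^2$ entries on a caterpillar, where Corollary~\ref{cor:all} leaves at most $(5+o(1))n$.
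\end{example}

\subsection{Interlude on Main Eigenvalues}

In this subsection, all masses equal one. The location of the threshold is governed by
\[
\kappa:=\dim\spn\{\one,C\one,C^2\one,\dots\}.
\]
This is the number of eigenvalues that have an eigenvector not orthogonal to $\one$, known in spectral graph theory as \textit{main} eigenvalues. Equivalently, $\kappa$ is the number of poles of $\one'(z-C)^{-1}\one$. All of these poles have positive residues.

\begin{lemma}\label{lem:full}
Suppose that the length of the root edge is transcendental over the field $F$ generated by the other lengths. If $x$ is an eigenvector of $C$ with $\one'x\ne0$, then no entry of $x$ vanishes.
\end{lemma}

\begin{proof}
Write $C=C_0+\rho\one\one'$, where $\rho$ is the length of the root edge and $C_0$ has entries in $F$. If $Cx=\lambda x$, then $(\lambda-C_0)x=c\one$, where $c:=\rho\,\one'x\ne0$. The system $(\lambda-C_0)y=\one$ is therefore solvable, and so it has a solution $y$ over $F(\lambda)$. Now $\one'x=y'(\lambda-C_0)x=c\,y'\one$, which gives $\rho=1/(y'\one)\in F(\lambda)$. Hence $\lambda$ is transcendental over $F$.

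It follows that $\lambda-C_0$ is invertible, and $x=c(\lambda-C_0)^{-1}\one$. Each entry of $(z-C_0)^{-1}\one$ is an element of $F(z)$, and is non-zero because it is asymptotic to $1/z$ at infinity. So none of them vanishes at $\lambda$.
\end{proof}

\begin{lemma}\label{lem:kappa}
For generic lengths, $\kappa=n$. For a generic clock, $\kappa$ is the number of nodes that have a leaf as a child.
\end{lemma}

\begin{proof}
For $v\ne\circ$, let $\ell_v$ be the length of the edge above $v$, and let $D_v:=\big(\ell(i\wedge j,v)\big)_{i,j\in L(v)}$. Define
\[
g_v(z):=\one'(z-D_v)^{-1}\one,\qquad f_v(z):=\one'(z-D_v-\ell_v\one\one')^{-1}\one.
\]
The Sherman--Morrison formula gives $1/f_v=1/g_v-\ell_v$. The functions $f_v$ and $g_v$ have equally many poles, because adding a multiple of $\one\one'$ to a matrix does not change the cyclic subspace of $\one$. This number is one for a leaf, and $\kappa$ for the child of $\circ$. For interior $v$, we have $g_v=\sum_uf_u$, summed over the children of $v$. As residues are positive, the set of poles of $g_v$ is the union of those of the $f_u$.

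Suppose that $f_u$ and $f_y$ share a pole $\lambda$, for distinct children $u,y$ of $v$. Let $F$ be the field generated by $\ell_u-\ell_y$ and the lengths inside $T(u)$ and $T(y)$. In both models, $\ell_u$ is transcendental over $F$. Since $(1/g_u)(\lambda)=\ell_u$, so is $\lambda$. The function
\[
\frac1{f_u}-\frac1{f_y}=\frac1{g_u}-\frac1{g_y}-(\ell_u-\ell_y)
\]
lies in $F(z)$ and vanishes at $\lambda$, hence $f_u=f_y$. Comparing the coefficients of $z^{-2}$ at infinity,
\[
\sum_{i,j\in L(u)}\ell(i\wedge j,v)=\sum_{i,j\in L(y)}\ell(i\wedge j,v).
\]
For generic lengths this is impossible, as only the left side involves $\ell_u$. For a generic clock, if $u$ is interior then only the left side involves $\tau_u$. So $u$, and likewise $y$, must be a leaf. Conversely, sibling leaves under a clock have the same single pole. Both formulas follow by induction from the leaves to the root.
\end{proof}

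\subsection{Lower Bounds for Arbitrary Orthonormal Bases}

Our first lower bound shows that each pair of entries saved below $n+2\kappa$ costs $n$ entries in the basis.

\begin{theorem}\label{thm:dense}
Let $T$ be any tree with unit masses, whose lengths are generic or follow a generic clock. Every orthogonal matrix $\Phi$ satisfies
\[
\nnz(\Phi'C\Phi)+\frac2n\,\nnz(\Phi)\ge n+2\kappa.
\]
\end{theorem}

\begin{proof}
Join distinct columns $x,y$ of $\Phi$ by an edge when $x'Cy\ne0$. Each connected component of this graph spans a $C$-invariant subspace. Call a component \textit{active} if its span is not orthogonal to $\one$, and let $c$ be the number of active components.

The span of an active component contains an eigenvector not orthogonal to $\one$. Lemma~\ref{lem:full} applies in both models, so this eigenvector has no zero entry. The columns of the component thus have at least $n$ non-zero entries in total, and $c\le\nnz(\Phi)/n$.

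Together, the active components span an invariant subspace that contains $\one$. So they have at least $\kappa$ vertices, and at least $\kappa-c$ edges. Each edge accounts for two entries of $\Phi'C\Phi$. Finally, the edges above the leaves have positive length, so $C$ is positive definite and no diagonal entry of $\Phi'C\Phi$ vanishes.
\end{proof}

Above the threshold, the obstruction comes from orthogonality. The next proof uses the counting argument familiar from Hansel's lemma~\cite{Han}. It also uses Rankin's bound~\cite{Ran}: at most $2m$ non-zero vectors in $\RR^m$ can have pairwise non-positive inner products.

\begin{lemma}\label{lem:kraft}
Let $Q$ be a non-empty set of columns of an orthogonal matrix $\Phi$, and $R$ the set of rows that have a non-zero entry in $Q$. Then $\nnz(\Phi)\ge|R|\log\big(|R|/(2|Q|)\big)$.
\end{lemma}

\begin{proof}
Give each column outside $Q$ an independent, uniformly random sign. Say that a row $i\in R$ \textit{survives} if each of its non-zero entries outside $Q$ has the sign of its column. If the row has $m_i$ such entries, it survives with probability $2^{-m_i}$.

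Two surviving rows have a non-negative inner product outside $Q$. Since they are orthogonal, their restrictions to $Q$ have a non-positive one. So at most $2|Q|$ rows survive, and $\sum_{i\in R}2^{-m_i}\le2|Q|$. Jensen's inequality now gives $\sum_{i\in R}m_i\ge|R|\log\big(|R|/(2|Q|)\big)$.
\end{proof}

\begin{theorem}\label{thm:entropy}
Let $C$ be any $n\times n$ matrix without zero entries, $n\ge4$. If $\Phi$ is orthogonal and $\nnz(\Phi'C\Phi)\le s$, then
\[
\nnz(\Phi)\ge\frac n2\log\frac{n^2}s-2n\log\log n-3n.
\]
\end{theorem}

\begin{proof}
As $s\ge1$, we may assume that $\nnz(\Phi)\le n\log n$. Set $M:=\Phi'C\Phi$ and $t:=n/(\sqrt s\log n)$. Let $Q$ be the set of columns with more than $t$ non-zero entries, so that $|Q|\le\sqrt s\log^2n$. Let $R$ be the set of rows with a non-zero entry in $Q$.

Let $i,j\notin R$. Since $C=\Phi M\Phi'$ has no zero entry, there are columns $x,y\notin Q$ with $x(i)\,M(x,y)\,y(j)\ne0$. Each non-zero entry of $M$ serves at most $t^2$ pairs $(i,j)$ in this way. Thus $(n-|R|)^2\le st^2$, that is, $|R|\ge n-n/\log n\ge n/2$.

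Put $X:=\log\big(n/(4\sqrt s\log^2n)\big)$, and note that $X\le\log n$. The claim is that $\nnz(\Phi)\ge nX-n$, which is trivial if $X\le0$. Otherwise, Lemma~\ref{lem:kraft} gives $\nnz(\Phi)\ge|R|X\ge nX-n$.
\end{proof}

Our last lower bound matches Corollary~\ref{cor:all}. A caterpillar with masses has about $3n$ parameters. We show that nearly all of them can be recovered from $\Phi'C\Phi$ and just two rows of $\Phi$.

\begin{theorem}\label{thm:five}
Let $T$ be the binary caterpillar with $n$ leaves, and suppose that its lengths and masses are jointly algebraically independent over $\QQ$. Every orthogonal matrix $\Phi$ satisfies
\[
\nnz(\Phi'C\Phi)\ge5n-10\sqrt{\nnz(\Phi)}-12.
\]
\end{theorem}

\begin{proof}
Number the leaves by depth. Let $h_m$ be the distance from $\circ$ to the parent of the leaf $m$, and let $p_m$ be $w_m^2$ times the length of the edge above $m$. Then
\[
C=\mathrm{diag}(p_1,\dots,p_n)+\big(w_uw_vh_{\min(u,v)}\big)_{u,v},
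\]
and $p_1,\dots,p_n,w_1,\dots,w_n,h_1,\dots,h_{n-1}$ are algebraically independent.

Set $M:=\Phi'C\Phi$, $Z:=\nnz(\Phi)$ and $t:=\lceil\sqrt{Z/6}\,\rceil$. If $2t\ge n$, the claimed lower bound is negative. Otherwise, choose rows $i\le t$ and $j>n-t$ of $\Phi$ that together have at most $Z/t$ non-zero entries. Let $F_0:=\QQ(p_m,w_m,h_m:m\le i)$. Adjoin to $F_0$ the entries of $M$ and of these two rows, and let $F$ be the algebraic closure of the result. As $M$ is symmetric, the transcendence degree of $F$ over $F_0$ is at most $(\nnz(M)+n)/2+Z/t$. We claim that
\begin{equation}\label{eq:recover}
p_m,\,h_m,\,w_m\in F,\text{ for all }i<m<j.
\end{equation}
Given this, the transcendence degree is at least $3(n-2t)$, and hence
\[
\nnz(M)\ge5n-12t-2Z/t\ge5n-4\sqrt{6Z}-12,
\]
which implies the theorem.

We first recover $p_m$. Since $\adj(z-C)=\Phi\adj(z-M)\Phi'$, its $(i,j)$ entry is a polynomial over $F$. This polynomial is non-zero, because its coefficient of $z^{n-2}$ is $C(i,j)$. Up to sign, it is the determinant of $z-C$ with row $j$ and column $i$ deleted. Let $i<m<j$. At $z=p_m$, rows $1,\dots,m$ and columns $m,\dots,n$ of $z-C$ form the rank-one matrix $(-w_uh_uw_v)_{u,v}$, which the deletion does not touch. There remain $n-1-m$ other rows and $m-2$ other columns, so the rank after deletion is at most $n-2$. Thus $p_m$ is a root of the polynomial, and $p_m\in F$.

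We recover the other parameters from a continued fraction. Let $C[u,v]$ be the principal submatrix on the indices $u,\dots,v$, and define
\[
\omega_m:=(w_m,\dots,w_n)',\qquad\mu_m(z):=\omega_m'\big(z-C[m,n]\big)^{-1}\omega_m.
\]
Put $G:=(z-C[1,i])^{-1}$ and $\gamma:=(w_1h_1,\dots,w_ih_i)'$, whose entries lie in $F_0(z)$. The submatrix of $C$ with rows $1,\dots,i$ and columns $i+1,\dots,n$ is $\gamma\,\omega_{i+1}'$. Taking a Schur complement and applying the Sherman--Morrison formula,
\[
(z-C)^{-1}(i,i)=G(i,i)+\frac{(G\gamma)(i)^2}{1/\mu_{i+1}-\gamma'G\gamma}.
\]
The left side is the $(i,i)$ entry of $\Phi(z-M)^{-1}\Phi'$, so it lies in $F(z)$. Also, $(G\gamma)(i)\sim w_ih_i/z$ at infinity, so this function is non-zero. Hence $\mu_{i+1}\in F(z)$.

Suppose now that $i<m<j$ and $\mu_m\in F(z)$. The matrix $C[m,n]-h_m\omega_m\omega_m'$ is block diagonal, with blocks $p_m$ and $C[m+1,n]-h_m\omega_{m+1}\omega_{m+1}'$. By the Sherman--Morrison formula again,
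\begin{equation}\label{eq:ladder}
\frac1{1/\mu_m+h_m}=\frac{w_m^2}{z-p_m}+\frac1{1/\mu_{m+1}+h_m}.
\end{equation}
The last term is defined over a field over which $p_m$ is transcendental, so it has no pole at $p_m$. The left side therefore has a pole there, with residue $w_m^2$. This gives $h_m=-(1/\mu_m)(p_m)\in F$, and then $w_m\in F$. By (\ref{eq:ladder}), $\mu_{m+1}\in F(z)$, and (\ref{eq:recover}) follows by induction.
\end{proof}

\subsection{The Threshold for Large, Random Trees}

Fix a bounded random variable $\xi$ with values in $\{0,2,3,\dots\}$ and mean one, and put $\pi_0:=\PP(\xi=0)$. Let $\mathcal T$ be the Galton--Watson tree with offspring law $\xi$. Let $T$ be this tree conditioned to have $\nu$ nodes, with the root $\circ$ appended. Its number of leaves satisfies $\nu/2\le n\le\nu$. Limits are taken along the values of $\nu$ for which the conditioning is possible.

If $\xi\in\{0,k\}$, then $\pi_0=1-1/k$ and $T$ is the uniformly random $k$-regular tree of~\cite{SL}. If $\PP(\xi=j)$ is proportional to $x^j$ on $\{0,2,\dots,k\}$, with $x$ chosen to make the mean one, then $T$ is uniform among plane trees of its size whose branching nodes have between $2$ and $k$ children.

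We need two known facts. First, for every bounded function $f$ on finite trees~\cite{Ald,Jan},
\begin{equation}\label{eq:fringe}
\frac1\nu\sum_{v\ne\circ}f\big(T(v)\big)\longrightarrow\EE f(\mathcal T),\text{ in probability}.
\end{equation}
Second, let $X_j$ be the number of $v\ne\circ$ such that $T(v)$ has $j$ nodes, and let $S_j$ be a sum of $j$ independent copies of $\xi$. For $1\le j\le\nu$,
\begin{equation}\label{eq:sizes}
\EE X_j=\frac\nu j\cdot\frac{\PP(S_j=j-1)\,\PP(S_{\nu-j}=\nu-j)}{\PP(S_\nu=\nu-1)}=O\left(\frac{\nu^{3/2}}{j^{3/2}\,(\nu-j+1)^{1/2}}\right).
\end{equation}
The identity is a consequence of the cycle lemma (see~\cite{Jan}), and the estimate follows from the local limit theorem.

\begin{theorem}\label{thm:main}
Let $T$ be as above, with unit masses, and suppose that its lengths are generic or follow a generic clock. Define
\[
\theta:=\begin{cases}3,&\text{for generic lengths};\\[2pt]
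1+2\big(1-\EE[(1-\pi_0)^\xi]\big)/\pi_0,&\text{for a generic clock}.\end{cases}
\]
For each $\varepsilon>0$, the following statements hold with probability tending to one as $\nu\to\infty$.
\begin{enumerate}
\item[(a)] For all $n\le s\le(\theta-\varepsilon)n$, we have $\beta_C(s)\ge\varepsilon n^2/3$.
\item[(b)] Uniformly for $(\theta+\varepsilon)n\le s\le n^2$,
\[
\beta_C(s)=\frac n2\log\frac{n^2}s+O\big(n(\log\log n)^3\big).
\]
\end{enumerate}
For uniformly random $k$-regular trees with a generic clock, $\theta=1+2(1-k^{-k})/(k-1)$.
\end{theorem}

\begin{proof}
By (\ref{eq:fringe}), the proportion of nodes that are leaves tends to $\pi_0$ in probability, and the proportion that have a leaf as a child tends to $1-\EE[(1-\pi_0)^\xi]$. In the $k$-regular case, these limits are $(k-1)/k$ and $(1-k^{-k})/k$. So, by Lemma~\ref{lem:kappa}, in both models
\begin{equation}\label{eq:theta}
(n+2\kappa)/n\longrightarrow\theta,\text{ in probability}.
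\end{equation}
Theorem~\ref{thm:dense} gives $\beta_C(s)\ge n(n+2\kappa-s)/2$, which proves (a). The root edge has positive length, so $C$ has no zero entry, and Theorem~\ref{thm:entropy} gives the lower bound in (b).

For the upper bound, resolve $T$ into a binary tree $\widetilde T$ in which the leaf children of each node of $T$ form a clade. We call these clades \textit{sibling classes}. Each node $v$ of $T$ is replaced by a bounded number of nodes, whose clades lie in $L(v)$. Take $a:=\lceil(\log\log\nu)^3\rceil$, and let $N$ be the number of atoms of $\widetilde T$. By (\ref{eq:sizes}),
\[
\EE N=O\Big(1+\sum_{j>a}\EE X_j\Big)=O\big(\nu/\sqrt a\big),\qquad
\EE\,\EPL(\widetilde T)=O\Big(\sum_jj\,\EE X_j\Big)=O\big(\nu^{3/2}\big).
\]
Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{eq:good}
N\le n/(\log\log n)^{5/4},\qquad\EPL(\widetilde T)\le n^{3/2}\log n.
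\end{equation}

Given $s$, apply Theorem~\ref{thm:count} to $\widetilde T$ with this $a$, with $b:=1$, and with $d:=\lceil\log(n\log^3n/\sqrt s)\rceil$. For large $n$ we have $0\le d\le2\log n$, and
\[
\nnz(\Phi)\le\frac n2\log\frac{n^2}s+O\big(n(\log\log n)^3\big).
\]

The blocks are now the atoms. They are clades, so $r(B)=1$. We claim that $\sum_B\kappa(B)\le\kappa$. For generic lengths, this holds because $\kappa=n$. For a clock, note that each sibling class lies within an atom once $a$ exceeds the largest value of $\xi$. Permuting a class inside $B$ preserves both $C_B$ and $\delta_B$, so every vector $C_B^m\delta_B$ is constant on each class. Hence $\sum_B\kappa(B)$ is at most the number of classes, which is $\kappa$ by Lemma~\ref{lem:kappa}.

Finally, by (\ref{eq:good}) and $s\ge n$,
\[
N\log\log n=o(n),\qquad\frac{n^2}{4^d}\le\frac s{\log^6n},\qquad\frac{\EPL(\widetilde T)\log n}{2^d}\le\frac{\sqrt{ns}}{\log n}\le\frac s{\log n}.
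\]
So $\nnz(\Phi'C\Phi)\le n+2\kappa+o(s)$, uniformly in $s$. By (\ref{eq:theta}), with probability tending to one this is at most $s$ for every $s\ge(\theta+\varepsilon)n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

On a random $k$-regular tree with generic lengths, the Haar-like basis leaves order $n^{3/2}$ entries on average. Theorem~\ref{thm:main} brings this down to $(3+o(1))n$, using a basis with $(\frac12+o(1))n\log n$ entries. Lowering the first constant requires order $n^2$ entries in the basis. Lowering the second requires $n^{1+\Omega(1)}$ entries in the transformed matrix. Under a generic clock, the threshold depends on the degree: it is $5/2$ for binary trees, $53/27$ for ternary trees, and it tends to $1$ as $k$ grows. The saving comes from differences of sibling leaves, which are eigenvectors under a clock.

These statements concern exact zeros and exact arithmetic. The lower bounds do not limit approximate sparsification. Theorem~\ref{thm:dense} also needs some assumption on the lengths, as the trace balanced trees of~\cite{GL,SL} are diagonalized by their Haar-like wavelets, and so have no threshold at $3n$. On the constructive side, our error terms decay slowly, and we have not studied numerical stability. Whether length-adapted wavelets are preferable at the sizes of current phylogenies would have to be tested.

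Two questions remain open. The first is the behavior of $\beta_C(s)$ inside the window $s=\theta n+o(n)$, where it falls from order $n^2$ to order $n\log n$. The second is the worst-case constant for unit masses. By Theorem~\ref{thm:dense} and Corollary~\ref{cor:all}, it lies between $3$ and $5$. The proof of Theorem~\ref{thm:five} does not decide it, because without masses a caterpillar has only $2n-1$ parameters.

\begin{thebibliography}{99}\small

\bibitem{Ald} D. Aldous. Asymptotic fringe distributions for general families of random trees. \textit{Ann. Appl. Probab.} 1 (1991), 228--266.

\bibitem{ABCR} B. Alpert, G. Beylkin, R. Coifman, and V. Rokhlin. Wavelet-like bases for the fast solution of second-kind integral equations. \textit{SIAM J. Sci. Comput.} 14 (1993), 159--184.

\bibitem{AHLT} S. Alstrup, J. Holm, K. de Lichtenberg, and M. Thorup. Maintaining information in fully dynamic trees with top trees. \textit{ACM Trans. Algorithms} 1 (2005), 243--264.

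\bibitem{CKR} A. A. Casulli, D. Kressner, and L. Robol. Computing functions of symmetric hierarchically semiseparable matrices. arXiv:2402.17369, 2024.

\bibitem{CS} G.-S. Cheon and B. L. Shader. Sparse orthogonal matrices and the Haar wavelet. \textit{Discrete Appl. Math.} 101 (2000), 63--76.

\bibitem{GNC} M. Gavish, B. Nadler, and R. R. Coifman. Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning. In \textit{Proc. ICML}, 2010.

\bibitem{GL} E. Gorman and M. E. Lladser. Sparsification of large ultrametric matrices: insights into the microbial Tree of Life. \textit{Proc. R. Soc. A} 479 (2023), 20220847.

\bibitem{Han} G. Hansel. Nombre minimal de contacts de fermeture n\'ecessaires pour r\'ealiser une fonction bool\'eenne sym\'etrique de $n$ variables. \textit{C. R. Acad. Sci. Paris} 258 (1964), 6037--6040.

\bibitem{HA} L. S. T. Ho and C. An\'e. A linear-time algorithm for Gaussian and non-Gaussian trait evolution models. \textit{Syst. Biol.} 63 (2014), 397--408.

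\bibitem{Jan} S. Janson. Asymptotic normality of fringe subtrees and additive functionals in conditioned Galton--Watson trees. \textit{Random Structures Algorithms} 48 (2016), 57--101.

\bibitem{Mor} \'A. A. Mor\'an Ledezma. Spectral geometry and heat kernels on phylogenetic trees. arXiv:2603.20922, 2026.

\bibitem{Ran} R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. \textit{Proc. Glasgow Math. Assoc.} 2 (1955), 139--144.

\bibitem{Ruhe} A. Ruhe. Implementation aspects of band Lanczos algorithms for computation of eigenvalues of large sparse symmetric matrices. \textit{Math. Comp.} 33 (1979), 680--687.

\bibitem{SO} D. A. Sushnikova and I. V. Oseledets. Simple non-extensive sparsification of the hierarchical matrices. arXiv:1705.04601, 2017.

\bibitem{SL} S. Svihla and M. E. Lladser. Sparsification of phylogenetic covariance matrices of $k$-regular trees. In \textit{AofA 2024}, LIPIcs 302, Article 4. arXiv:2405.17847.

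\end{thebibliography}

\end{document}
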